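# A SHORT PROOF OF SECOND ORDER CONVERSE DUALITY IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's converse duality theorem recovers a Kuhn-Tucker point of a nonlinear program from a local solution or a Fritz John point of its second order dual. It assumes that the data are three times differentiable and that, at the point considered, the Hessian of the Lagrangian is nonsingular and has a definite partial derivative in one primal variable. We prove the theorem under the same hypotheses by computing one derivative of an explicit function. Neither a multiplier rule nor the implicit function theorem is needed. The companion second and higher order theorems are also proved, with one tacit hypothesis made explicit.

## 1. INTRODUCTION

Let $f$ and $g$ map $R^n$ into $R$ and $R^m$. For the nonlinear program

**1.1** $\qquad \underset{x}{\text{minimize}}\ \{f(x) \mid g(x)\le 0\}$

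put $L(x,u)=f(x)+ug(x)$ and $H(x,u)=\nabla^2L(x,u)$. Here $\nabla$ without a subscript acts on $x$, and $\partial_i=\partial/\partial x_i$. Transposes are omitted, and norms are Euclidean. The second order dual of Mangasarian [5] is

**1.2** $\qquad \underset{x,p,u}{\text{maximize}}\ \{L(x,u)-\tfrac12\,pH(x,u)p \mid \nabla L(x,u)+H(x,u)p=0,\ u\ge0\}.$

Its restriction to $p=0$ is Wolfe's dual [8].

Our main subject is the converse duality theorem [5, Theorem 2.20], which leads from 1.2 back to 1.1. Wherever $H$ is nonsingular, the equality constraint of 1.2 determines $p$. The resulting value of $p$ and of the objective are

**1.3** $\qquad P(x,u)=-H^{-1}\nabla L,\qquad \psi(x,u)=L-\tfrac12\,\nabla L\,H^{-1}\nabla L.$

When $\psi$ is differentiated in $x$, all terms cancel except the one containing third derivatives:

**1.4** $\qquad \partial_i\psi=\tfrac12\,P\,(\partial_iH)\,P.$

If $\partial_iH$ is definite, $\psi$ can therefore be stationary in $x$ only where $P=0$, that is, where $\nabla L=0$. At such a point $\psi$ and $L$ agree to first order. Hence the first order conditions for maximizing $\psi$ over $u\ge0$ become the Kuhn-Tucker conditions of 1.1:

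**1.5** $\qquad \nabla L(\bar x,\bar u)=0,\quad g(\bar x)\le0,\quad \bar ug(\bar x)=0,\quad \bar u\ge0.$

The proof in [5] follows the method of Craven and Mond [1]. It invokes the Mangasarian-Fromovitz multiplier rule [6], writes out the resulting seven conditions, solves for the multiplier of the equality constraint, and substitutes back. We need neither that rule nor that system. Our only tools are the chain rule, the derivative of an inverse matrix, and the sign of a derivative at a maximum in one variable.

The reduced problem 1.3 already appears in [5, 1.8 and 1.9], where it is related to algorithms but is not used in the proofs. The idea of solving the dual equality constraint goes back to the first order converse theorem of Hanson [2] and Huard [3], in which $x$ is eliminated implicitly (see [4, Chapter 8]). The contribution here is the use of 1.4 after the explicit elimination of $p$. Later work such as [7, 9, 10] treats other hypotheses or other dual models, and we know of no earlier simplification of the proof in [5].

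Both dual problems in this paper have the form

**1.6** $\qquad \underset{x,p,u}{\text{maximize}}\ \{F(x,p,u)\mid G(x,p,u)=0,\ u\ge0\},$

with $G$ taking values in $R^n$. A feasible point $(\bar x,\bar p,\bar u)$ is a *Fritz John point* if the function

**1.7** $\qquad \Lambda(x,p,u)=v_0F(x,p,u)+vG(x,p,u)+wu$

has zero derivative there for some $(v_0,v,w)\ne0$ with $v_0\ge0$, $w\ge0$ and $w\bar u=0$. It is a *Kuhn-Tucker point* if one can take $v_0=1$. Written in components, these are conditions 4.2–4.8 and 4.15–4.21 of [5].

Section 2 states the second order results, including the main theorem 2.5. Section 3 states the higher order results, and Section 4 contains the proofs. The simplification concerns the converse theorems. The weak and forward theorems are included for completeness, and their proofs are essentially those of [5].

## 2. SECOND ORDER DUALITY

The first result compares the two objectives at feasible points [5, Theorem 2.1].

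**2.1 Weak Duality Theorem.** Let $x$ be feasible for 1.1 and $(y,p,u)$ for 1.2. Let $f$ and $g$ be twice continuously differentiable near the segment $[x,y]$. Suppose that, for all $z\in R^n$ and $s\in[x,y]$,

**2.2** $\qquad zH(s,u)z\ge k(s)\|z\|^2,\qquad k(s)\ge k>0,\qquad \|H(y,u)\|\le K(y).$

Put

$$\rho_\pm=\frac{K(y)}{k(y)}\pm\left(\frac{K(y)^2}{k(y)^2}-\frac{k}{k(y)}\right)^{1/2}$$

and assume the inclusion condition

**2.3** $\qquad \|p\|\le\rho_-\|x-y\|\quad\text{or}\quad\|p\|\ge\rho_+\|x-y\|.$

Then $f(x)\ge L(y,u)-\frac12pH(y,u)p$. ∎

The numbers $\rho_\pm$ are real because $k\le k(y)\le K(y)$.

The two forward theorems, 2.4 and 3.3, rely on the Kuhn-Tucker theorem [4, p. 105]: if $f$ and $g$ are differentiable at a local solution $\bar x$ of 1.1, and one of the constraint qualifications listed there holds at $\bar x$, then some $\bar u$ satisfies 1.5. We use it nowhere else.

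**2.4 Duality Theorem.** Let $f$ and $g$ be twice continuously differentiable on $R^n$, and let $\bar x$ be a local or global solution of 1.1 at which a constraint qualification holds.

(a) For some $\bar u$, the point $(\bar x,0,\bar u)$ is a Kuhn-Tucker point of 1.2 with objective value $f(\bar x)$.

(b) Let $X\ni\bar x$ and $U\ni\bar u$ be sets such that $[\bar x,y]\subset X$ for all $y\in X$. Let 2.2 hold for all $z\in R^n$, $s,y\in X$ and $u\in U$. Then $(\bar x,0,\bar u)$ maximizes the objective of 1.2 among the feasible points $(y,p,u)\in X\times R^n\times U$ that satisfy 2.3 with $x=\bar x$. ∎

This is [5, Theorem 2.14]. The condition $[\bar x,y]\subset X$ is not stated there, but it is used when weak duality is applied. It cannot simply be omitted. Take $g\equiv-1$, $U=\{0\}$ and $X=\{\bar x,y\}$, where $\bar x$ is a global minimizer of $f$ and $y$ is a local minimizer with a larger value, both with positive definite Hessian. Then $(y,0,0)$ violates the conclusion of (b).

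We now state the main theorem, with the hypotheses of [5, Theorem 2.20] unchanged. Recall that $f$ is *pseudoconvex at* $\bar x$ if $\nabla f(\bar x)(x-\bar x)\ge0$ implies $f(x)\ge f(\bar x)$. The function $g$ is *quasiconvex at* $\bar x$ if, for each $j$, $g_j(x)\le g_j(\bar x)$ implies $g_j\le g_j(\bar x)$ on $[\bar x,x]$. A differentiable function that is convex at $\bar x$ has both properties.

**2.5 Converse Duality Theorem.** Let $f$ and $g$ be three times differentiable on $R^n$. Let $(\bar x,\bar p,\bar u)$ be a local or global solution, a Fritz John point, or a Kuhn-Tucker point of 1.2. Suppose that $H(\bar x,\bar u)$ is nonsingular and that $\partial_iH(\bar x,\bar u)$ is positive or negative definite for some $i$.

Then $\bar p=0$, the pair $(\bar x,\bar u)$ satisfies 1.5, and the dual objective value is $f(\bar x)$. If moreover $f$ is pseudoconvex and $g$ is quasiconvex at $\bar x$, in particular if both are convex at $\bar x$, then $\bar x$ solves 1.1 globally. ∎

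It matters that the proof covers Fritz John points, since the case of a local solution turns out to be empty. The next proposition records this. It is not used in the proof of Theorem 2.5.

**2.6 Proposition.** Let $f$ and $g$ be three times differentiable on $R^n$. A feasible point of 1.2 at which $H$ is nonsingular and some $\partial_iH$ is definite is not a local solution of 1.2. ∎

The Kuhn-Tucker case does occur. For $n=m=1$, $f(x)=e^x-x$ and $g\equiv-1$, the origin is a Kuhn-Tucker point of 1.2, and $H=\partial_1H=1$ there. Theorem 2.5 applies and yields the minimizer $\bar x=0$, although $\psi(x,0)=1+\sinh x-x$ has no local maximum.

## 3. HIGHER ORDER DUALITY

Let $h$ and $q$ map $R^n\times R^n$ into $R$ and $R^m$, and put

$$M(x,p,u)=L(x,u)+h(x,p)+uq(x,p).$$

The higher order dual of [5] is

**3.1** $\qquad \underset{x,p,u}{\text{maximize}}\ \{M(x,p,u)\mid\nabla_pM(x,p,u)=0,\ u\ge0\}.$

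It is tied to 1.1 at a point $\bar x$ by the conditions

**3.2** $\qquad h(\bar x,0)=0,\quad q(\bar x,0)=0,\quad\nabla_ph(\bar x,0)=\nabla f(\bar x),\quad\nabla_pq(\bar x,0)=\nabla g(\bar x).$

The following results are [5, Theorems 3.3 and 3.6].

**3.3 Duality Theorem.** Let $f,g,h,q$ be differentiable, and let $\bar x$ be a local or global solution of 1.1 at which a constraint qualification holds. Assume 3.2, $\nabla h(\bar x,0)=0$ and $\nabla q(\bar x,0)=0$. Then, for some $\bar u$, the point $(\bar x,0,\bar u)$ is a Kuhn-Tucker point of 3.1 with objective value $f(\bar x)$. ∎

**3.4 Converse Duality Theorem.** Let $f,g$ be differentiable and $h,q$ twice continuously differentiable. Let $(\bar x,\bar p,\bar u)$ be a local or global solution, a Fritz John point, or a Kuhn-Tucker point of 3.1, and assume 3.2. Suppose that at this point $\nabla_p^2M$ is nonsingular, and that the equations $\nabla M=0$ and $\nabla_pM=0$ together imply $\bar p=0$. Then all conclusions of Theorem 2.5 hold, with 3.1 as the dual. ∎

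In this generality there is no formula for $p$, so the proof of Theorem 3.4 uses the implicit function theorem. It still needs no multiplier rule.

## 4. PROOFS

One elementary observation handles solutions and Fritz John points together.

**4.1 Lemma.** Let $(\bar x,\bar p,\bar u)$ be a local solution or a Fritz John point of 1.6 at which $F$ and $G$ are differentiable and $\nabla_pG$ is nonsingular. Let $P$ be a differentiable function near $(\bar x,\bar u)$ with $P(\bar x,\bar u)=\bar p$ and $G(x,P(x,u),u)=0$. Then $\psi(x,u)=F(x,P(x,u),u)$ satisfies, at $(\bar x,\bar u)$,

**4.2** $\qquad \nabla\psi=0,\qquad\nabla_u\psi\le0,\qquad\bar u\,\nabla_u\psi=0.$

*Proof.* For a local solution, $(\bar x,\bar u)$ maximizes $\psi$ locally over $u\ge0$. Varying one coordinate at a time gives 4.2.

For a Fritz John point, the function $\Lambda(x,P(x,u),u)=v_0\psi(x,u)+wu$ is stationary at $(\bar x,\bar u)$ by the chain rule. Thus $v_0\nabla\psi=0$ and $v_0\nabla_u\psi=-w$, which gives 4.2 if $v_0>0$. If $v_0=0$, then $w=0$, and $0=\nabla_p\Lambda=v\nabla_pG$ forces $v=0$. This contradicts $(v_0,v,w)\ne0$. Q.E.D.

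**Proof of Theorem 2.1.** Put $d=x-y$. Feasibility gives $f(x)\ge L(x,u)$ and $\nabla L(y,u)=-H(y,u)p$. By Taylor's formula with Lagrange remainder, for some $s\in[x,y]$,

$$\begin{aligned}
2\left[f(x)-L(y,u)+\tfrac12pH(y,u)p\right]&\ge dH(s,u)d-2pH(y,u)d+pH(y,u)p\\
&\ge k\|d\|^2-2K(y)\|p\|\,\|d\|+k(y)\|p\|^2\\
&=k(y)\,(\|p\|-\rho_-\|d\|)\,(\|p\|-\rho_+\|d\|).
\end{aligned}$$

The last expression is nonnegative by 2.3. Q.E.D.

**Proof of Theorem 2.4.** Choose $\bar u$ satisfying 1.5. Then $(\bar x,0,\bar u)$ is dual feasible and has value $f(\bar x)$. With $(v_0,v,w)=(1,0,-g(\bar x))$ we have

$$\Lambda=L(x,u)-ug(\bar x)-\tfrac12pH(x,u)p.$$

This is stationary at $(\bar x,0,\bar u)$, by 1.5 and because the last term is $O(\|p\|^2)$ nearby. This proves (a). The point $(\bar x,0,\bar u)$ satisfies the restrictions in (b), and by Theorem 2.1 every feasible point satisfying them has value at most $f(\bar x)$. Q.E.D.

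**Proof of Theorem 2.5.** Near $(\bar x,\bar u)$ the matrix $H$ is differentiable and nonsingular, and $\nabla_pG=H$. So Lemma 4.1 applies to the functions $P$ and $\psi$ of 1.3, and 4.2 holds.

Let $e_i$ be the $i$th unit vector. Since $H$ is symmetric, $\partial_i\nabla L=He_i$ and $\partial_i(H^{-1})=-H^{-1}(\partial_iH)H^{-1}$, we obtain 1.4:

$$\partial_i\psi=\partial_iL-\nabla L\,H^{-1}He_i+\tfrac12P(\partial_iH)P=\tfrac12P(\partial_iH)P.$$

At $(\bar x,\bar u)$ the left side vanishes and $\partial_iH$ is definite. Hence $\bar p=0$ and $\nabla L(\bar x,\bar u)=0$. The product $\nabla L\,H^{-1}\nabla L$ then has two vanishing factors at $(\bar x,\bar u)$, so its derivative there is zero and

$$\nabla_u\psi=\nabla_uL=g(\bar x).$$

Thus 4.2 gives 1.5, and the dual value is $L(\bar x,\bar u)=f(\bar x)$.

The last assertion follows by the usual sufficiency argument. Let $g(x)\le0$. If $\bar u_j>0$, then $g_j(x)\le0=g_j(\bar x)$, so quasiconvexity gives $\nabla g_j(\bar x)(x-\bar x)\le0$. Therefore

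$$\nabla f(\bar x)(x-\bar x)=-\sum_j\bar u_j\nabla g_j(\bar x)(x-\bar x)\ge0,$$

and pseudoconvexity gives $f(x)\ge f(\bar x)$. Q.E.D.

**Proof of Proposition 2.6.** Suppose that such a point $(\bar x,\bar p,\bar u)$ is a local solution. Then $\bar x$ is a local maximizer of $\psi(\cdot,\bar u)$, and $\nabla L(\bar x,\bar u)=0$ by Theorem 2.5.

Evaluate all functions at $(\bar x+te_i,\bar u)$, and write $\ell(t)$ for the value of $L$. The vector $r=\nabla L-tHe_i$ is $O(t^2)$, because both of its terms equal $tH(\bar x,\bar u)e_i+O(t^2)$. Expanding $rH^{-1}r$ shows that

$$\psi=\ell(t)-t\ell'(t)+\tfrac12t^2\ell''(t)-\tfrac12\,rH^{-1}r.$$

Inserting the Taylor expansions of $\ell$, $\ell'$ and $\ell''$ at $0$ gives

$$\psi(\bar x+te_i,\bar u)=\ell(0)+\tfrac16\ell'''(0)\,t^3+o(t^3).$$

Now $\ell'''(0)$ is a diagonal entry of the definite matrix $\partial_iH(\bar x,\bar u)$, so it is nonzero. Hence $t=0$ is not a local maximizer, a contradiction. Q.E.D.

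**Proof of Theorem 3.3.** Choose $\bar u$ satisfying 1.5. At $(\bar x,0,\bar u)$ the hypotheses give

$$M=f(\bar x),\qquad\nabla M=\nabla_pM=\nabla L=0,\qquad\nabla_uM=g(\bar x).$$

The point is therefore feasible, and $\Lambda$ is stationary there for $(v_0,v,w)=(1,0,-g(\bar x))$. Q.E.D.

**Proof of Theorem 3.4.** The function $G=\nabla_pM=\nabla_p(h+uq)$ is continuously differentiable, and $\nabla_pG$ is nonsingular at $(\bar x,\bar p,\bar u)$. The implicit function theorem supplies the function $P$ of Lemma 4.1, so 4.2 holds. Since $\nabla_pM=0$ at this point, the chain rule gives the familiar envelope formulas

$$\nabla\psi=\nabla M,\qquad\nabla_u\psi=g(\bar x)+q(\bar x,\bar p).$$

By 4.2 we have $\nabla M=0$, and so $\bar p=0$ by hypothesis. Then 3.2 gives $\nabla L(\bar x,\bar u)=\nabla_pM=0$ and $\nabla_u\psi=g(\bar x)$. Thus 4.2 gives 1.5, and the dual value is $f(\bar x)$. Global optimality follows as in the last paragraph of the proof of Theorem 2.5. Q.E.D.
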